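# THE MINIMAX THEOREM AND THE OPTIMALITY-EQUATION FOR STOCHASTIC GAMES WITH GENERAL SETS OF ADMISSIBLE PURE STRATEGIES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Müller [12] proved the optimality equation for one decision maker whose pure strategies are restricted to a general set, under a completeness assumption on that set. We treat the zero-sum problem in which an opponent, also restricted to a general set of pure strategies, takes part. Time is discrete, states and decisions are countable, and costs are bounded. Three results are proved.

1. Let the two sets be *arbitrary*. If the minimax equality holds for every Borel cost, then the values satisfy an optimality equation. Its stages are blocks of histories determined by the two sets. No completeness assumption is needed (Theorem 1).
2. Let the two sets be *closed*. The minimax equality holds for every Borel cost if and only if it holds for every cost of finite horizon, and if and only if a combinatorial condition (C) is fulfilled. The condition says that the restrictions of a player link only such histories as the opponent cannot separate (Theorem 2).
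3. Let the two sets be *defined by Borel constraints on the play*, both sure or both almost sure. Such sets need not be closed. For costs in $[0,1]$, the supremum of the difference between upper and lower value is the supremum of the probability that both constraints are violated (Theorem 3).

We do not obtain a criterion for Borel costs that covers all non-closed sets. Earlier work is discussed in Section 15.

## 1. Description of the dynamic system

(a) *Histories.* They form a countable rooted tree without terminal points. We write $g\le h$ if $g$ is an initial section of $h$, $|h|$ for the length of $h$, and $h^-$ for its predecessor.

(b) *Moves.* Every history belongs to chance, to player 1 or to player 2. If $i$ is a player, then $j$ always denotes the other one.

(c) *Law of motion.* At each history of chance a probability distribution on the successors is given. The product of these probabilities along $h$ is $p(h)$.

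(d) *Plays.* These are the infinite branches $\omega$. Their set $\Omega$ carries the usual topology, and $[h]$ is the set of plays through $h$.

(e) *Cost.* This is a bounded Borel function $f$ on $\Omega$, paid by player 1 to player 2. It has *finite horizon* if, for some $n$, it depends only on the first $n$ steps.

(f) *Strategy* of player $i$: a choice of a successor at each of his histories.

(g) *Sets of admissible strategies* $\Theta_1,\Theta_2$: arbitrary nonempty sets.

The system of [12], with countably many decisions, is the case in which player 2 never moves. Incomplete observation, forgetting and simultaneous moves are expressed through (g).

## 2. Notation

A history $h$ is *compatible* with a strategy $\vartheta$ of player $i$, written $h\sim\vartheta$, if all decisions of $i$ contained in $h$ are those of $\vartheta$. The same notation is used for plays. Put
$$\Theta_i(h):=\{\vartheta\in\Theta_i:\ h\sim\vartheta\}.$$
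We call $h$ *essential* if $p(h)>0$ and both $\Theta_1(h)$ and $\Theta_2(h)$ are nonempty. The essential histories form a tree $T$ without terminal points. Its branches are the *essential plays*.

A strategy is *essential* if it chooses an essential successor at each of its player's essential histories that is compatible with it. Admissible strategies are essential.

A *choice point* of $i$ is a history of $i$ with at least two essential successors. For essential $e$ other than the root,
$$\Theta_i(e)\subset\Theta_i(e^-),\quad\text{with strict inclusion iff } e^- \text{ is a choice point of } i. \tag{1}$$

## 3. The controlled stochastic process

Strategies $\vartheta,\eta$ of the two players, written in either order, determine a probability $\boldsymbol P_{\vartheta\eta}$ on $\Omega$. It gives $[h]$ the mass $p(h)$ if $h$ is compatible with both, and the mass $0$ otherwise. For essential strategies it is carried by the essential plays.

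We shall often use that
$$\boldsymbol P_{\vartheta\eta}=\boldsymbol P_{\vartheta'\eta'}\quad\text{on the set } R \text{ of plays compatible with all four strategies.} \tag{2}$$
Indeed, both measures give $R\cap[h]$ the mass $\lim_n\sum p(g)$, where the sum is over those $g\ge h$ of length $n$ which are compatible with all four. In particular,
$$\boldsymbol P_{\vartheta\eta}(\omega\nsim\zeta)=\boldsymbol P_{\zeta\eta}(\omega\nsim\vartheta), \tag{3}$$
and this number bounds $|\boldsymbol E_{\vartheta\eta}f-\boldsymbol E_{\zeta\eta}f|$ for $0\le f\le1$.

## 4. Formulation of the problem

The *upper* and *lower values* of a cost $f$ are
$$\overline v(f):=\inf_{\vartheta\in\Theta_1}\sup_{\eta\in\Theta_2}\boldsymbol E_{\vartheta\eta}f,\qquad \underline v(f):=\sup_{\eta\in\Theta_2}\inf_{\vartheta\in\Theta_1}\boldsymbol E_{\vartheta\eta}f .$$
If they agree, $f$ *has a value*. We ask for which pairs $(\Theta_1,\Theta_2)$ every cost has a value, and whether this value then obeys a recursion.

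## 5

DEFINITION. (a) A set $U\subset T$ is *feasible* for $i$ if some strategy in $\Theta_i$ is compatible with all its members. A *conflict* of $i$ is a finite infeasible set, not containing the root, which becomes feasible whenever one member is replaced by its predecessor.

(b) The pair $(\Theta_1,\Theta_2)$ fulfils condition **(C)** if, for $i=1,2$ and every conflict $U$ of $i$,
$$\Theta_j(e)=\Theta_j(e')\qquad\text{for all } e,e'\in U .$$

(c) $\Theta_i$ is *closed* if the following holds for every essential strategy $\vartheta$ of $i$: the set $\{h\in T: h\sim\vartheta\}$ is feasible as soon as all its finite subsets are.

Every finite infeasible set can be *shortened* to a conflict. One replaces members by their predecessors as long as the set stays infeasible, and drops the root if it occurs. A conflict has at least two members, and by (1) their predecessors are choice points of $i$.

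## 6

EXAMPLES. (a) Prescribe a nonempty set of decisions at each history of $i$, and admit all selections. Such sets are called *maximal* in [12]. They are closed, and their conflicts are just the pairs of essential successors of one choice point. Thus two maximal sets fulfil (C).

(b) The strategies which take equal decisions on each class of a given partition of the histories form a closed set. If the sets of decisions are finite, then by compactness every set closed in the product topology is closed in our sense. This includes the combinable sets of [12] when states and decisions are finite.

(c) Chance selects one of $m$ sites, uniformly. Player 2 opens or closes it. At an open site player 1 decides $0$ or $1$, and nothing further happens. His strategy may provide the decision $1$ for at most $k$ sites, where $1\le k<m$. Any $k+1$ of these decisions form a conflict. If player 2 is unrestricted, (C) fails. If she must open all sites or close all sites, (C) holds.

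(d) Let the players decide $0$ or $1$ alternately, and let each be obliged to decide $1$ at some time on every play, as in the stopping example of [12]. The conflicts are as in (a), so (C) holds. The sets are not closed.

## 7

LEMMA. *If every cost of finite horizon has a value, then* (C) *holds.*

*Proof.* Suppose (C) fails. By symmetry we may assume that there are a conflict $U$ of player 1, members $e_1,e_2\in U$, and a strategy $\eta'\in\Theta_2(e_1)\setminus\Theta_2(e_2)$. Put $h_k:=e_k^-$. Since $\Theta_2(h_k)=\Theta_2(e_k)$, we have $h_1\ne h_2$. For $k=1,2$ choose $\vartheta_k\in\Theta_1$ compatible with $h_k$ and with all members of $U\setminus\{e_k\}$.

Let $G$ be the finite set of histories of player 1 that strictly precede a member of $U$. Each $g\in G$ has only one successor $g^+$ leading to $U$. Otherwise the minimality in Definition 5(a) would force $U$ to consist of two successors of $g$, contrary to $h_1\neq h_2$. Put $D_g:=[g]\setminus[g^+]$ and
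$$f:=\frac{1_{D_{h_1}}}{p(h_1)}+\sum_{g\in G\setminus\{h_1\}}\frac{2\cdot 1_{D_g}}{p(g)}-\frac{1_{[h_2]}}{p(h_2)} .$$

Let $\vartheta\in\Theta_1$. As $U$ is infeasible, there is $g\in G$ with $g\sim\vartheta$ and $\vartheta(g)\ne g^+$. If $g\ne h_1$, any $\eta\in\Theta_2(g)$ gives expected cost at least $2-1$. If $g=h_1$, then $\eta'$ gives at least $1$. Hence $\overline v(f)\ge1$.

Let $\eta\in\Theta_2$. The strategy $\vartheta_k$ chooses $g^+$ at every $g\in G\setminus\{h_k\}$. If $h_2\sim\eta$, then $\vartheta_1$ gives expected cost at most $1-1$. Otherwise $\vartheta_2$ gives $0$. Hence $\underline v(f)\le0$. ∎

## 8

In Sections 8–10 we assume (C).

DEFINITION. Two choice points $h,h'$ of player $i$ belong to the same *$i$-block* if $\Theta_j(h)=\Theta_j(h')$.

The choice points on an essential play fall into maximal *runs* belonging to one player. The first point of a run is called an *entrance* of its block.

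LEMMA. *The blocks, together with an additional root $O$, form a tree with the following properties.*

(i) *The $n$-th run of an essential play, if it exists, lies in a single block $\kappa_n$. This block is a successor of $\kappa_{n-1}$, where $\kappa_0:=O$.*

(ii) *The sets $\Theta_1(g)$ and $\Theta_2(g)$ are the same for all entrances $g$ of a block $K$. Denote them by $\Theta_1(K)$ and $\Theta_2(K)$. For successors of $O$ they are $\Theta_1$ and $\Theta_2$. If $K'$ is a successor of an $i$-block $K$, then*
$$\Theta_j(K')=\Theta_j(K),\qquad \Theta_i(K')\subsetneq\Theta_i(K). \tag{4}$$

(iii) *If $K'$ is a successor of an $i$-block $K$, and $L$ is any block with $\Theta_i(L)\subset\Theta_i(K')$, then $K$ is a proper ancestor of $L$.*

*Proof.* We first prove the following statement.

$(\circ)$ Let $e$ be an essential successor of a choice point $h$ of $i$. Let $g\in T$ and $\Theta_i(g)\subset\Theta_i(e)$. Then some point of the block of $h$ strictly precedes $g$.

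Take another essential successor $\bar e$ of $h$. For player $i$ the set $\{\bar e,g\}$ is infeasible, whereas $\{h,g\}$ is feasible. So $\{\bar e,g\}$ shortens to a conflict $\{\bar e,b\}$ with $b\le g$. By (C), $\Theta_j(b^-)=\Theta_j(h)$, which proves $(\circ)$.

Now let $g,g'$ lie in the same $j$-block, so that $\Theta_i(g)=\Theta_i(g')$. If this set is $\Theta_i$, then by (1) no choice point of $i$ precedes $g$ or $g'$. In this case we make $O$ the predecessor of the block.

Otherwise let $h,h'$ be the last choice points of $i$ before $g,g'$. By (1), $\Theta_i(g')=\Theta_i(g)=\Theta_i(e)$ for a successor $e$ of $h$. By $(\circ)$ there is a point $h''\le h'$ in the block of $h$. Therefore $\Theta_j(h')\subset\Theta_j(h'')=\Theta_j(h)$. The reverse inclusion holds by symmetry. Thus $h$ and $h'$ lie in one block, which we make the predecessor of the block of $g$.

By (1), $\Theta_j(\cdot)$ is constant along a run of player $i$, up to and including the next entrance. This gives (i). Every block is met by some essential play, so every block has finite depth and the blocks form a tree.

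At an entrance $g$ of a $j$-block, $\Theta_i(g)$ is the set defining this block. The set $\Theta_j(g)$ is the one defining its predecessor, or is $\Theta_j$ if the predecessor is $O$. Together with (1) this gives (ii).

Finally, $\Theta_i(K')=\Theta_i(e)$ for a successor $e$ of a point of $K$. Applying $(\circ)$ to an entrance of $L$ gives (iii). ∎

## 9. A recurrence formula

Let $\Omega_K$ be the set of essential plays entering $K$, and let $\Omega_K^0$ be the set of those for which $K$ is the last block. Put
$$m(K):=\sum_{g\text{ entrance of }K}p(g).$$
For $O$ we take the root as the only entrance, so that $\Theta_i(O)=\Theta_i$ and $m(O)=1$. By Lemma 8(ii), an admissible pair gives $\Omega_K$ the probability $m(K)$ if it lies in $\Theta_1(K)\times\Theta_2(K)$, and the probability $0$ otherwise.

Fix a cost $f$. For an $i$-block $K$, $\vartheta\in\Theta_i(K)$ and $\eta\in\Theta_j(K)$, put
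$$r_K(\vartheta):=\boldsymbol E_{\vartheta\eta}(f;\Omega_K^0).$$
The plays in $\Omega_K^0$ are compatible with all of $\Theta_j(K)$. So by (2) this number does not depend on $\eta$, and it depends on $\vartheta$ only through its decisions in $K$. Likewise $r_O:=\boldsymbol E_{\vartheta\eta}(f;\Omega_O^0)$ is the same for all admissible pairs. With $K'$ running through the successors of $K$, we have
$$\boldsymbol E_{\vartheta\eta}(f;\Omega_K)=r_K(\vartheta)+\sum_{K':\ \vartheta\in\Theta_i(K')}m(K')\,\boldsymbol E_{\vartheta\eta}(f\mid\Omega_{K'}). \tag{5}$$

Accordingly, for a bounded function $y$ on the successors we define
$$\Lambda_Ky:=\frac1{m(K)}\ \operatorname*{opt}_{\vartheta\in\Theta_i(K)}\Big\{r_K(\vartheta)+\sum_{K':\ \vartheta\in\Theta_i(K')}m(K')\,y(K')\Big\}, \tag{6}$$
where opt means inf for $i=1$ and sup for $i=2$. We also put $\Lambda_Oy:=r_O+\sum_{K'}m(K')y(K')$.

These operators are monotone and have Lipschitz constant at most $1$ in the supremum norm. If $f$ and $y$ take values in $[0,1]$, so does $\Lambda_Ky$.

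## 10

The next lemma derives from the minimax property the kind of completeness that is assumed in [12].

LEMMA. *Suppose that every cost has a value. Let $\vartheta\in\Theta_i$ and $n\ge2$, and for each $i$-block $K$ of depth $n$ let $\vartheta_K\in\Theta_i(K)$. Let $\sigma$ be the strategy that follows $\vartheta_K$ from the entrances of $K$ onwards and follows $\vartheta$ elsewhere. Then*
$$\inf_{\zeta\in\Theta_i}\ \sup_{\eta\in\Theta_j}\boldsymbol P_{\zeta\eta}(\omega\nsim\sigma)=0. \tag{7}$$

*Proof.* In parts (a)–(c), $i$ is either player, $K$ is an $i$-block of any depth $n\ge2$, and $J$ is its predecessor. We let player $i$ minimize, changing the sign of the cost if $i=2$.

(a) *For $\alpha,\beta\in\Theta_i(K)$ and $\delta>0$ there is $\zeta\in\Theta_i(K)$ with*
$$\boldsymbol P_{\alpha\eta}(\omega\nsim\zeta)\le\delta\quad\text{for }\eta\in\Theta_j\setminus\Theta_j(K), \tag{8}$$
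$$\boldsymbol P_{\beta\eta}(\omega\in\Omega_K,\ \omega\nsim\zeta)\le\delta\quad\text{for }\eta\in\Theta_j. \tag{9}$$

Consider the cost
$$1_{\{\omega\notin\Omega_K,\ \omega\nsim\alpha\}}+\frac{1+\delta}{\delta}\,1_{\{\omega\in\Omega_K,\ \omega\nsim\beta\}}-\frac{1_{\Omega_K}}{m(K)} .$$
Against $\eta\notin\Theta_j(K)$ the strategy $\alpha$ has expected cost $0$. Against $\eta\in\Theta_j(K)$ the strategy $\beta$ has expected cost at most $0$. As the value exists, some $\zeta\in\Theta_i$ has expected cost at most $\delta$ against all $\eta\in\Theta_j$. By (3) this gives (8).

For essential $e$, inequality (8) implies
$$e\sim\alpha,\quad \Theta_j(e)\not\subset\Theta_j(K),\quad p(e)>\delta\quad\Longrightarrow\quad e\sim\zeta. \tag{10}$$
We may assume that $\delta<p(e)$ for some entrance $e$ of $J$. Then (4) and (10) give $\zeta\in\Theta_i(J)=\Theta_i(K)$.

The bound on the expected cost also gives $\boldsymbol P_{\zeta\eta}(\omega\in\Omega_K,\ \omega\nsim\beta)\le\delta$. Since $\zeta$ and $\beta$ give $\Omega_K$ the same probability, (9) follows from (2).

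(b) Let $S_K$ be the union of the sets $\Omega_{K'}$ over those successors $K'$ of $J$ which satisfy $\Theta_j(K')\subset\Theta_j(K)$. We claim that *every $i$-block $L$ with $\Theta_j(L)\subset\Theta_j(K)$ satisfies $\Omega_L\subset S_K$.*

Fix an entrance of $K$. A strategy $\eta^0\in\Theta_j\setminus\Theta_j(K)$ leaves the way to this entrance at some first choice point of $j$. We call the successor $e^0$ chosen there the *exit* of $\eta^0$. It is essential and compatible with $\eta^0$. It is compatible with no member of $\Theta_j(K)$, and $\Theta_i(e^0)\supset\Theta_i(K)$.

By Lemma 8(iii), $J$ is a proper ancestor of $L$. Let $K'$ be the successor of $J$ on the way to $L$, and let $g'\le g$ be entrances of $K'$ and $L$. Suppose that there is $\eta^0\in\Theta_j(K')\setminus\Theta_j(K)$, with exit $e^0$.

Then $\{e^0,g\}$ is infeasible for $j$. It shortens to a conflict $\{a,b\}$ with $a\le e^0$ and $b\le g$. By (C), $a^-$ and $b^-$ lie in the same block, which is $J$ or an ancestor of $J$. Hence $b\le g'$, and $\eta^0$ is compatible with both $a$ and $b$. This contradiction shows that $\Theta_j(K')\subset\Theta_j(K)$, as required.

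(c) *Given $\alpha\in\Theta_i(K)$, $\eta\in\Theta_j$ and $\gamma>0$, for all sufficiently small $\delta$ every $\zeta\in\Theta_i$ with* (8) *satisfies*
$$\boldsymbol P_{\alpha\eta}(\omega\notin S_K,\ \omega\nsim\zeta)\le\gamma. \tag{11}$$

Partition the essential plays into the sets $\Omega_{J'}$, for $j$-blocks $J'$ of depth $n+1$ or $n+2$, and the remaining sets of the form $\Omega_M^0$. Each piece lies inside or outside $S_K$. For each piece $Q$ outside $S_K$ we shall show that
$$\boldsymbol P_{\alpha\eta}(\omega\in Q,\ \omega\nsim\zeta)\le\delta. \tag{12}$$
Then the left side of (11) is at most $\sum_Q\min(\delta,\boldsymbol P_{\alpha\eta}(Q))$, which tends to $0$ with $\delta$.

Let $Q=\Omega_M^0$ be nonempty. If its plays meet no $i$-block, they are all compatible with $\zeta$. Otherwise let $L$ be their last $i$-block. By (b) there is $\eta'\in\Theta_j(L)\setminus\Theta_j(K)$. Take a play of $Q$ compatible with $\alpha$ but not with $\zeta$, and let $e$ be its first section incompatible with $\zeta$. Then $e^-$ lies in $L$ or in an ancestor of $L$, so $e\sim\eta'$. These histories $e$ are pairwise incomparable. Hence $\sum p(e)\le\boldsymbol P_{\alpha\eta'}(\omega\nsim\zeta)\le\delta$, which gives (12).

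Let $Q=\Omega_{J'}$. We may assume $\eta\in\Theta_j(J')$. Let $L$ be the predecessor of $J'$. By (b) and (4) there is $\eta^0\in\Theta_j(J')\setminus\Theta_j(K)$, with exit $e^0$. As $L$ has depth at least $n$, Lemma 8(iii) gives $\Theta_i(K)\not\subset\Theta_i(J')$. Consequently $\Theta_i(e^0)\not\subset\Theta_i(J')$.

Apply (a) to player $j$, the block $J'$, the strategies $\eta^0,\eta$ and a number $\delta'<p(e^0)$. We obtain $\eta'\in\Theta_j$ with
$$\boldsymbol P_{\alpha\eta}(\omega\in Q,\ \omega\nsim\eta')\le\delta'.$$
By (10) we have $e^0\sim\eta'$, so $\eta'\notin\Theta_j(K)$. By (2) and (8), the left side of (12) is at most
$$\delta'+\boldsymbol P_{\alpha\eta'}(\omega\nsim\zeta)\le\delta'+\delta .$$
Letting $\delta'\to0$ gives (12).

(d) We turn to the data of the lemma. Fix $\eta\in\Theta_j$ and $\varepsilon>0$. Among the $i$-blocks of depth $n$ entered under $(\vartheta,\eta)$, choose $K_1,\dots,K_r$ so that the others have total probability at most $\varepsilon$. The sets $\Theta_j(K_a)$ are distinct. We can therefore number the blocks so that $\Theta_j(K_a)\not\subset\Theta_j(K_b)$ for $a<b$.

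Let $B_b$ be the set of essential plays entering no $i$-block of depth $n$ other than $K_1,\dots,K_b$. Then $B_b=B_{b-1}\cup\Omega_{K_b}$, and $B_{b-1}$ is disjoint from $S_{K_b}$. Given $\gamma>0$, we construct $\zeta_b\in\bigcap_{a\le r}\Theta_i(K_a)$ with
$$\boldsymbol P_{\sigma\eta}(\omega\in B_b,\ \omega\nsim\zeta_b)\le2b\gamma,\qquad b=0,\dots,r. \tag{13}$$

Start with $\zeta_0:=\vartheta$. Obtain $\zeta_b$ from (a) with $K=K_b$, $\alpha=\zeta_{b-1}$, $\beta=\vartheta_{K_b}$, and with $\delta\le\gamma$ so small that (11) holds. By (2), inequalities (9) and (11) carry (13) from $b-1$ to $b$.

To keep $\zeta_b$ in $\Theta_i(K_a)$, let $J_a$ be the predecessor of $K_a$. The blocks $J_a$ and $J_b$ have equal depth, so $\Theta_j(J_a)\not\subset\Theta_j(K_b)$ by Lemma 8(iii). For small $\delta$, (10) applied to an entrance of $J_a$ gives $\zeta_b\in\Theta_i(J_a)=\Theta_i(K_a)$ for all $a\le r$.

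Thus $\boldsymbol P_{\sigma\eta}(\omega\nsim\zeta_r)\le\varepsilon+2r\gamma$. By (3), $\inf_\zeta\boldsymbol P_{\zeta\eta}(\omega\nsim\sigma)=0$ for each $\eta\in\Theta_j$. The cost $1_{\{\omega\nsim\sigma\}}$ has a value, and (7) follows. ∎

## 11

Let $\mathcal T$ be a countable rooted tree, possibly with terminal points, and let $F$ be a Borel function from its infinite branches to $[0,1]$. For each node $K$ let $\Lambda_K$ map the $[0,1]$-valued functions on the successors of $K$ into $[0,1]$. Assume that $\Lambda_K$ is monotone and has Lipschitz constant at most $1$.

A function $v:\mathcal T\to[0,1]$ is an *upper function* if $v(K)\ge\Lambda_Kv$ for all $K$ and $\liminf v(\kappa_n)\ge F(\kappa)$ on every infinite branch $\kappa$. A function $u:\mathcal T\to[0,1]$ is a *lower function* if $u(K)\le\Lambda_Ku$ for all $K$ and $\liminf u(\kappa_n)\le F(\kappa)$ on every infinite branch.

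The following lemma is Martin's argument [11], in the form that we need.

LEMMA. *At the root, the infimum of the upper functions is at most the supremum of the lower functions.*

*Proof.* We use Borel determinacy [10]: in a two-person win-or-lose game of perfect information, with arbitrary sets of moves and a winning set that is Borel for the product of the discrete topologies, one player has a winning strategy.

Let $\alpha\in[0,1]$. An auxiliary game starts at the root with the claim $\alpha$. At a node $K$ with claim $z$, Proposer names a function $y$ with $\Lambda_Ky\le z$. Chooser names a successor $K'$, and the new claim is $y(K')$. A player who cannot move loses. Proposer wins an infinite play if the lower limit of the claims is at least $F(\kappa)$.

If Proposer has a winning strategy, his claims form an upper function with value $\alpha$ at the root.

Otherwise fix a winning strategy of Chooser and $\varepsilon>0$. This strategy never moves to the claim $1$, because Proposer could then repeat that claim for ever. We define *live* nodes inductively. Each carries a position consistent with the strategy and ending at that node with a claim $z(K)$. The root is live with the claim $\alpha$.

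Let $K$ be live and of depth $n$. Let $\psi(K')$ be the supremum of $y(K')$ over the legal proposals which Chooser answers by $K'$, and put $\psi(K')=0$ if there are none. Then
$$\Lambda_K\psi\ge z(K).$$
For otherwise $y=\min(\psi+\delta,1)$ would be legal for small $\delta>0$. Its answer $K'$ would satisfy $y(K')\le\psi(K')$, which forces $y(K')=1$.

Declare $K'$ live if $\psi(K')>0$. Extend the position by a proposal which is answered by $K'$ and whose claim satisfies $z(K')\ge\psi(K')-\varepsilon2^{-n-1}$. Put $z=0$ on the remaining successors and all their descendants.

Now let $u(K):=\max(z(K)-\varepsilon2^{-n},0)$ at depth $n$. The Lipschitz property gives $u(K)\le\Lambda_Ku$. A branch of live nodes comes from a play won by Chooser, and on every other branch $u$ is eventually $0$. So $u$ is a lower function, with value at least $\alpha-\varepsilon$ at the root. As $\alpha$ and $\varepsilon$ were arbitrary, the lemma follows. ∎

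## 12. Optimality-equation

THEOREM 1. *Let $\Theta_1,\Theta_2$ be arbitrary nonempty sets of pure strategies for which every bounded Borel cost has a value. Then* (C) *holds. Moreover, for every such cost $f$ and every node $K$ of the tree of blocks, the conditional value*
$$w(K):=\inf_{\vartheta\in\Theta_1(K)}\sup_{\eta\in\Theta_2(K)}\boldsymbol E_{\vartheta\eta}(f\mid\Omega_K)=\sup_{\eta\in\Theta_2(K)}\inf_{\vartheta\in\Theta_1(K)}\boldsymbol E_{\vartheta\eta}(f\mid\Omega_K)$$
*exists and satisfies $w(K)=\Lambda_Kw$. For an $i$-block this reads*
$$m(K)\,w(K)=\operatorname*{opt}_{\vartheta\in\Theta_i(K)}\Big\{r_K(\vartheta)+\sum_{K':\ \vartheta\in\Theta_i(K')}m(K')\,w(K')\Big\}. \tag{14}$$

*Proof.* Condition (C) follows from Lemma 7. We may assume $0\le f\le1$.

(a) Fix an entrance $g$ of $K$. Let $\varphi(\omega)$ be $1$ if $\omega$ leaves the way to $g$ by a decision of player 1, $-1$ if it leaves by a decision of player 2, and $0$ otherwise. Consider the cost
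$$f\,1_{\Omega_K}+2\varphi/p(g).$$
For a pair in $\Theta_1(K)\times\Theta_2(K)$ its expectation is $m(K)\boldsymbol E_{\vartheta\eta}(f\mid\Omega_K)\in[0,1]$. If only player 1 is outside his set $\Theta_1(K)$, the expectation is at least $2$. If only player 2 is outside hers, it is at most $-2$. The upper and lower values of this cost are therefore $m(K)$ times the two expressions for $w(K)$. So these expressions agree.

(b) By symmetry it suffices to prove $w(K)\le\Lambda_Kw$. For each successor $K'$ choose $\vartheta_{K'}\in\Theta_1(K')$ guaranteeing $w(K')+\varepsilon$ in the conditional game. Choose $\vartheta\in\Theta_1(K)$ as follows.

- If $K$ is a 1-block, let $\vartheta$ attain (6), with $y=w$, within $\varepsilon$.
- If $K=O$ and a 1-block $K'$ succeeds $O$, let $\vartheta=\vartheta_{K'}$.
- In the other cases let $\vartheta$ be arbitrary.

Let $\sigma$ follow $\vartheta_{K'}$ from the entrances of $K'$ onwards and follow $\vartheta$ elsewhere. Splitting the expectation as in (5), we get
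$$\boldsymbol E_{\sigma\eta}(f\mid\Omega_K)\le\Lambda_Kw+2\varepsilon\qquad\text{for all }\eta\in\Theta_2(K).$$

On essential histories $\sigma$ has the form considered in Lemma 10. This is immediate if $K$ is a 2-block. In the other cases a change of strategy is made only at successors $K'$ which are 2-blocks. By (4) it can be postponed to the successors of these $K'$, and those are 1-blocks of one depth $n\ge2$.

Hence for each $\delta>0$ there is $\zeta\in\Theta_1$ with $\boldsymbol P_{\zeta\eta}(\omega\nsim\sigma)\le\delta$ for all $\eta\in\Theta_2$. If $\delta<p(g)$, then (3) shows that $\zeta\in\Theta_1(K)$. Therefore
$$w(K)\le\Lambda_Kw+2\varepsilon+\delta/m(K).$$
Let $\delta$ and $\varepsilon$ tend to $0$. ∎

If all blocks are single histories, (14) is the usual equation of backward induction. At the other extreme, if player 2 has no choice points, player 1 has at most one block and (14) only restates the problem. Thus the stages of the recursion are as fine as the opponent's power to separate histories.

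## 13. Minimax theorem

THEOREM 2. *For closed nonempty sets $\Theta_1,\Theta_2$ of pure strategies the following are equivalent.*

(i) *Every bounded cost of finite horizon has a value.*

(ii) *Condition* (C) *holds.*

(iii) *Every bounded Borel cost has a value.*

*Proof.* In view of Lemma 7, only (ii)$\Rightarrow$(iii) remains. Let $0\le f\le1$.

(a) *Choices in different blocks can be combined freely.* Let $\vartheta_K\in\Theta_i(K)$ be given for each $i$-block $K$. Let $\sigma$ follow $\vartheta_K$ at the points of $K$, and let it take the only essential successor at the other essential histories of $i$.

Suppose $h\in K$ and $h\sim\sigma$. The entrance of $K$ on the way to $h$ is compatible with $\vartheta_K$, and all choice points between it and $h$ belong to $K$. Hence $h$ and $\sigma(h)$ are compatible with $\vartheta_K$. In particular $\sigma$ is essential.

If $\{h\in T:h\sim\sigma\}$ had a finite infeasible subset, it would contain a conflict $U$. By (C), the predecessors of the members of $U$ lie in one block $K$. Then $\vartheta_K$ is compatible with all of $U$, which is impossible.

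As $\Theta_i$ is closed, some $\zeta\in\Theta_i$ is compatible with the same essential histories as $\sigma$. Whenever $\zeta\in\Theta_i(K)$, the expression in braces in (6) is the same for $\zeta$ as for $\vartheta_K$.

(b) *The cost on infinite sequences of blocks.* The entrances of a block $K$ of depth $n$ have length at least $n-1$. For $|h|\le n-1$ put
$$\mu_K(h):=\frac1{m(K)}\sum_{g\ge h,\ g\text{ entrance of }K}p(g).$$
This equals $\boldsymbol P_{\vartheta\eta}([h]\mid\Omega_K)$ for *every* admissible pair under which $K$ is entered.

Let $\Gamma$ be the Borel set of those infinite branches $\kappa$ of the tree of blocks for which all limits $\mu_\kappa(h):=\lim_n\mu_{\kappa_n}(h)$ exist and satisfy $\mu_\kappa(h)=\sum_{e^-=h}\mu_\kappa(e)$. For $\kappa\in\Gamma$ these numbers define a probability $\mu_\kappa$ on $\Omega$. Put $F(\kappa):=\int f\,d\mu_\kappa$ on $\Gamma$ and $F:=0$ elsewhere. By the monotone class theorem, $F$ is Borel.

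Let $\mathcal G_n$ be the $\sigma$-field generated by $\kappa_0,\dots,\kappa_n$, with "undefined" counted as a value. Fix an admissible pair. By martingale convergence, almost every play with infinitely many blocks satisfies $\mu_\kappa(h)=\boldsymbol P([h]\mid\mathcal G_\infty)$ for all $h$, and hence $\kappa\in\Gamma$. Another application of the monotone class theorem gives
$$\boldsymbol E(f\mid\mathcal G_\infty)=F(\kappa)\quad\text{a.s. on the plays with infinitely many blocks.} \tag{15}$$

(c) *Verification.* Let $v$ be an upper function on the tree of blocks, for $F$ and the operators of Section 9. For each 1-block $K$ of depth $n$ choose $\vartheta_K$ attaining $\Lambda_Kv$ within $\varepsilon2^{-n}$. Combine these choices into $\zeta\in\Theta_1$ by (a).

Let $\eta\in\Theta_2$. Under $\boldsymbol P_{\zeta\eta}$ put $Z_n:=v(\kappa_n)$ where $\kappa_n$ is defined, and $Z_n:=\boldsymbol E(f\mid\mathcal G_n)$ elsewhere. By the definition of the operators,
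$$\boldsymbol E(Z_{n+1}\mid\mathcal G_n)\le Z_n+\varepsilon2^{-n}.$$
So the bounded sequence $Z_n$ converges almost surely, and $\boldsymbol E\lim Z_n\le v(O)+2\varepsilon$. On plays with finitely many blocks the limit equals $\boldsymbol E(f\mid\mathcal G_\infty)$. On the others it is at least $\boldsymbol E(f\mid\mathcal G_\infty)$, by (15). Thus $\boldsymbol E_{\zeta\eta}f\le v(O)+2\varepsilon$, and so $\overline v(f)\le v(O)$.

For a lower function $u$, the same construction for player 2 reverses the inequalities. The sequence again converges almost surely, so its limit equals its lower limit. We obtain $\underline v(f)\ge u(O)$. Lemma 11 now gives $\overline v(f)\le\underline v(f)$. ∎

COROLLARY. *Suppose that the players have finitely many decisions at each history. Then, for arbitrary nonempty sets $\Theta_1,\Theta_2$, statements* (i) *and* (ii) *of Theorem 2 are equivalent.*

*Proof.* Pass to the closures in the product topology. Compatibility with a given history is an open and closed condition. Hence $T$, the conflicts and the validity of (C) are unchanged, and the new sets are closed by Example 6(b).

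For a cost of finite horizon, $\boldsymbol E_{\vartheta\eta}f$ is jointly continuous on the compact space of pairs, by Scheffé's lemma. So both values are unchanged as well, and Theorem 2 applies. ∎

## 14. Constraints on the play

Let $W_1,W_2\subset\Omega$ be Borel sets. In the *sure* case, $\Theta_i$ consists of the strategies all of whose compatible plays lie in $W_i$. In the *almost sure* case, it consists of the strategies which give $W_i$ probability $1$ against every strategy of the opponent. Put
$$\rho:=\sup\big\{\boldsymbol P_{\vartheta\eta}\big(\Omega\setminus(W_1\cup W_2)\big):\ \vartheta,\eta\text{ essential}\big\}.$$

For $0\le f\le1$ and $\delta>0$ define two costs as follows.

| the play lies in | $f^+$ | $f^-$ |
|---|---|---|
| $W_1\cap W_2$ | $f$ | $f$ |
| $W_2\setminus W_1$ | $1+\delta$ | $1+\delta$ |
| $W_1\setminus W_2$ | $-\delta$ | $-\delta$ |
| neither set | $1+\delta$ | $-\delta$ |

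Let val denote the value of the game in which all essential strategies are permitted.

THEOREM 3. *Let $\Theta_1,\Theta_2$ be nonempty and defined by Borel constraints, both sure or both almost sure. Then for every Borel cost $0\le f\le1$ and every $\delta>0$,*
$$\overline v(f)=\operatorname{val}f^+,\qquad \underline v(f)=\operatorname{val}f^-. \tag{16}$$
*Moreover,*
$$\sup_{0\le f\le1}\big(\overline v(f)-\underline v(f)\big)=\rho. \tag{17}$$
*In particular, every bounded Borel cost has a value if and only if $\rho=0$.*

*Proof.* Apply Lemma 11, rescaled to $[-\delta,1+\delta]$, to the tree $T$. The operator at $h$ is the infimum, the supremum or the expectation over the essential successors, according to who moves at $h$.

Fix $\varepsilon>0$. We say that a player *follows* a function on $T$ if at $h$ he attains the corresponding infimum or supremum within $\varepsilon2^{-|h|}$. The martingale argument of Section 13(c) shows that $\operatorname{val}f^\pm$ exists. It also shows that this value equals, at the root, both the infimum of the upper functions and the supremum of the lower functions.

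For each $h\in T$ fix a strategy in $\Theta_i(h)$. Player $i$ *switches* at $h$ if he uses it from there on. When a move of chance or of the opponent leaves $T$, he switches to the strategy fixed for the last essential history. A play on which he switches is compatible with one of countably many admissible strategies. Such plays therefore respect his constraint; in the almost sure case this follows from (2).

(a) Let $v$ be an upper function for $f^+$. Let player 1 follow $v$, and switch as soon as $v\ge1$ or the play leaves $T$. On a play without a switch we have $f^+\le\liminf v\le1$, so the play lies in $W_1$. Thus the strategy is admissible.

Against any $\eta\in\Theta_2$, the limit of $v$ stopped at the switch is almost surely at least $f$. After a switch it is at least $1$, and otherwise it is at least $f^+=f$. The expected cost is therefore at most $v(\text{root})+2\varepsilon$. Hence $\overline v(f)\le\operatorname{val}f^+$.

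(b) Let $u$ be a lower function for $f^+$, and let $\vartheta\in\Theta_1$. Let player 2 follow $u$. She switches as soon as $u\le0$, or the history is incompatible with $\vartheta$, or the play leaves $T$.

A play without a switch is compatible with $\vartheta$ and satisfies $f^+\ge\liminf u\ge0$. So it does not lie in $W_1\setminus W_2$. In the sure case it lies in $W_1$, hence in $W_2$. In the almost sure case the same holds, by (2), outside a null set against any strategy of player 1. Thus her strategy is admissible.

Against $\vartheta$, the limit of the stopped $u$ is almost surely at most $f$. The expected cost is therefore at least $u(\text{root})-2\varepsilon$. Hence $\overline v(f)\ge\operatorname{val}f^+$.

This proves the first formula in (16). The second follows on exchanging the players and replacing $f$ by $1-f$. Since $f^+-f^-=(1+2\delta)1_{\Omega\setminus(W_1\cup W_2)}$, we get $\overline v(f)-\underline v(f)\le(1+2\delta)\rho$ for every $\delta>0$. So the left side of (17) is at most $\rho$.

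(c) Let $\vartheta,\eta$ be essential. Let $C$ be a nonempty closed set of essential plays which are compatible with both and lie outside $W_1\cup W_2$. Put $q:=\boldsymbol P_{\vartheta\eta}(C)$, and let $T_C$ be the tree of sections of plays in $C$. Define $f:=1$ if the play leaves $T_C$ by a decision of player 1, $f:=0$ if it leaves by a decision of player 2, and $f:=\frac12$ otherwise.

Let $\vartheta'\in\Theta_1$. Under $(\vartheta',\eta)$ the play leaves $T_C$ almost surely, because $C$ is disjoint from $W_1$. It never leaves by a decision of player 2. It leaves by a move of chance with probability at most $1-q$. Hence $\boldsymbol E_{\vartheta'\eta}f\ge(1+q)/2$.

Let player 2 use $\eta$, but switch when the play leaves $T_C$ or reaches length $n$. This strategy is admissible. It changes the expected cost by at most the probability of still being in $T_C$ at length $n$, which tends to $0$. So $\overline v(f)\ge(1+q)/2$, and by symmetry $\underline v(f)\le(1-q)/2$.

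If $\rho>0$, inner regularity lets us take $q$ arbitrarily close to $\rho$. This proves (17). ∎

If $W_2$ is closed, it contains every essential play, so $\rho=0$ whatever $W_1$ is. In Example 6(d), on the other hand, the play consisting only of zeros gives $\rho=1$. Hence closedness cannot be omitted from Theorem 2.

## 15

*Remark.* For finite trees and sets given by information patterns, the existence of pure equilibria for all payoffs was studied by Dalkey [5] and Birch [2]. Condition (C) plays for general sets the part of Dalkey's effectively perfect information. For finite games without chance moves, the corresponding characterization is due to Gurvich [8]; see also Abdou [1].

For maximal sets, the existence of the value for Borel costs is due to Martin [11] and to Maitra and Sudderth [9]. Lemma 11 is their method; compare also Flesch and Solan [6]. The idea of conditioning the cost on a commonly observed sequence, used in Section 13(b), occurs in [7] for games with symmetric signals.

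Switching to a safe strategy in order to meet a sure constraint is a known device for finite systems with particular objectives [3], [4]. The cost in Section 14(c) is a version of Wald's game of naming the larger integer.
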